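# A Sharp Iterated Logarithm Margin for Learning Gaussian Mixture Models by Gradient EM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of the centers of a mixture of $K$ Gaussians with known weights and identity covariance. Segol and Nadler proved that population EM and gradient EM both converge when each initial estimate is within half the separation, less a margin of order $\sqrt{\log K}$, of its center. We ask whether the two algorithms need the same margin, and show that they do not. For equal weights and small steps, the worst-case margin of gradient EM is $(1+o(1))\sqrt{\log\log K}$, for any separation that is polylogarithmic in $K$ and of larger order than $\sqrt{\log K}$. The margin of EM is of order $\sqrt{\log K}$. We also determine how the first margin depends on the step size. It remains of order $\sqrt{\log\log K}$ even as the step approaches the one at which the two updates agree to first order. A conjecture of Segol and Nadler, that no margin is needed, is therefore false for both algorithms, but for gradient EM it fails only by an iterated logarithm.

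## 1 INTRODUCTION

Consider a Gaussian mixture model (GMM) on $\mathbb R^d$ with distribution $\sum_{i=1}^K\pi_i\,\mathcal N(\mu_i^*,I_d)$. The weights $\pi_i$ are known and the centers $\mu_i^*$ are to be estimated. Let $R_{\min}$ be the smallest distance between two centers. Two standard methods for this task are the EM algorithm [6] and gradient EM, which is gradient ascent on the log-likelihood. For $K\ge3$ the population likelihood may have bad local maxima [7], so both methods need a good initial guess.

Suppose the guess satisfies
$$\|\mu_i-\mu_i^*\|\le \tfrac12R_{\min}-m\qquad\text{for all } i .$$
We call $m$ the *margin*. At $m=0$ two estimates may coincide, and with equal weights they then never separate. For equal weights and $C\sqrt{\log K}\le R_{\min}\le K^{O(1)}$, the theorems of Segol and Nadler [10] show that a margin of order $\sqrt{\log K}$ suffices. Their guarantee is the same for EM and gradient EM, and they conjectured that for both methods any positive margin is enough.

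In this work we ask whether the two algorithms really tolerate the same initial error. The answer is no, and we prove three results.

First, Theorem 3.1 gives a convergence guarantee for gradient EM with arbitrary weights. For equal weights and small steps it requires a margin of only $(1+\varepsilon)\sqrt{\log\log K}+C_\varepsilon$. Second, Theorem 3.2 shows that this is optimal, including the leading constant. With a slightly smaller margin, there is an open set of initializations from which gradient EM permanently abandons a cluster. Third, Theorem 3.3 shows that EM needs a margin of order $\sqrt{\log K}$, even with equal weights.

The analyses in [8, 10, 13, 16] show that every step reduces the error. Ours allows errors to grow for a while. An estimate fails to approach its center only if many other estimates take most of its cluster. Those estimates move away unless they are blocked in the same manner, so a long delay requires exponentially many components. Every estimate is therefore released after $O(\log K)$ rounds, and the margin only has to limit the drift during this wait. This is the source of the iterated logarithm. EM divides each update by the mass currently assigned to the estimate, so a blocked estimate can jump to another cluster in one step.

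### 1.1 Previous work

Balakrishnan, Wainwright and Yu [1] gave a general method for proving local convergence of EM and gradient EM. The global behavior of EM for two equally weighted components was described in [5, 11].

For general $K$, Yan, Yin and Sarkar [13] and Zhao, Li and Sun [16] required margins of order $\sqrt{\min(d,K)}$, up to logarithmic factors. Kwon and Caramanis [8] reached separation $C\sqrt{\log K}$ with unknown weights and variances, for initial errors up to $1/16$ of the separation. Bing, Kong and Li [2] allow an unknown common covariance, for initial errors below $(\sqrt2-1)/2$ of the separation. To our knowledge, the smallest margin proved so far is that of [10], which is the work closest to ours.

Zhang, Poupart and Trimponias [14] compared EM with gradient methods for two components with learned weights, and found EM better at escaping degenerate regions. Over-parameterized gradient EM from a random start is studied in [12, 15, 17]. Failures in which two estimates share a cluster are known from [3, 4, 7], and our counterexamples end in a configuration of this kind. What is new in them is that it is reached although each initial estimate is the one closest to its own center.

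## 2 PROBLEM SETUP AND NOTATIONS

### 2.1 Notations

Throughout, $K\ge3$. Following [10], let
$$R_{ij}=\|\mu_i^*-\mu_j^*\|,\quad R_i=\min_{j\ne i}R_{ij},\quad \theta=\frac{\pi_{\max}}{\pi_{\min}},\quad E(\mu)=\max_i\|\mu_i-\mu_i^*\|,$$
and let $\mathcal U_\lambda=\{\mu:\|\mu_i-\mu_i^*\|\le\lambda R_i\ \forall i\}$. We write $\mathbb E_k$ for expectation under $\mathcal N(\mu_k^*,I_d)$, and $\bar\Phi$ for the standard normal tail.

For numbers $0<r_i\le R_i$, with extremes $r_{\min}$ and $r_{\max}$, define
$$\mathcal V_m(r)=\{\mu:\|\mu_i-\mu_i^*\|\le r_i/2-m\ \ \forall i\}.$$
When all $r_i$ equal $R_{\min}$ we write $\mathcal V_m$.

### 2.2 Population EM and gradient EM

Let $w_i(x)=\pi_ie^{-\|x-\mu_i\|^2/2}/\sum_j\pi_je^{-\|x-\mu_j\|^2/2}$, and put
$$p_{ki}=\mathbb E_k[w_i(X)],\qquad \xi_{ki}=\mathbb E_k[w_i(X)(X-\mu_k^*)],\qquad D_{ki}=\|\mu_i-\mu_k^*\|.$$
We call $p_{ki}$ the *share* of cluster $k$ taken by estimate $i$. The EM update and the gradient EM update with step size $s$ are, respectively,
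$$M_i(\mu)=\frac{\sum_k\pi_k(p_{ki}\mu_k^*+\xi_{ki})}{\sum_k\pi_kp_{ki}},\qquad \mu_i^+=\mu_i+s\sum_k\pi_k\big[p_{ki}(\mu_k^*-\mu_i)+\xi_{ki}\big].\tag{1}$$
We assume that the normalized step $\alpha=s\pi_{\max}$ lies in $(0,1)$. For equal weights, the two maps have the same derivative at $\mu^*$ when $\alpha=1$. Superscripts denote iterations.

We use one published result.

**Theorem 2.1** ([10, Theorems 3.1 and 3.2]). *Let $\lambda\in(0,\frac12)$ and $c_\lambda=\frac18\big(\frac{1-2\lambda}{1+2\lambda}\big)^2$. Suppose that*
$$R_{\min}^2\ge\frac4{c_\lambda}\log\frac{32(K-1)\sqrt{14(1+\theta)}}{3\pi_{\min}c_\lambda}$$
*and $\mu^0\in\mathcal U_\lambda$. Then $E(\mu^t)\le2^{-t}E(\mu^0)$ for EM, and $E(\mu^t)\le(1-\frac38s\pi_{\min})^tE(\mu^0)$ for gradient EM with $0<s<1/\pi_{\max}$.*

## 3 THE CRITICAL MARGINS OF EM AND GRADIENT EM

### 3.1 Convergence of gradient EM

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. Let $0<r_i\le R_i$ and*
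$$\Lambda=\max\Big\{\Big(\frac{r_{\max}}{r_{\min}}+\alpha r_{\max}\Big)\log K,\ (\alpha r_{\max})^2\Big\}.$$
*Suppose that*
$$r_{\min}\ge C_\varepsilon\sqrt{\log(\theta K)},\qquad m\ge(1+\varepsilon)\sqrt{\log\Lambda}+C_\varepsilon\sqrt{\log(2\theta)}.\tag{2}$$
*Then from any $\mu^0\in\mathcal V_m(r)$, gradient EM reaches $\mathcal U_{1/3}$ at a time $T\le30\log K/(s\pi_{\min})$, and $E(\mu^{T+t})\le(1-\frac38s\pi_{\min})^tE(\mu^T)$ for all $t\ge0$.*

The dimension plays no role. With $r_i=R_{\min}$, neither does the maximal separation.

### 3.2 Lower bounds

We say that a run *loses a cluster* if there is a center $\mu_k^*$ such that $\min_i\|\mu_i^t-\mu_k^*\|\ge R_{\min}/2$ for all large $t$. Such a run converges to no permutation of $\mu^*$. Below, $C_0$ is a sufficiently large universal constant, $B\ge1$ is fixed, and
$$C_0\sqrt{\log K}\le R\le(\log K)^B.\tag{3}$$

**Theorem 3.2.** *Let $\varepsilon,\alpha\in(0,1)$ and $K\ge K_0(\varepsilon,B)$. Let $R$ satisfy (3), and set*
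$$m=(1-\varepsilon)\sqrt{\log\big((1+\alpha R)\log K\big)}.$$
*There is an equally weighted $K$ component GMM in $\mathbb R^K$ with $R_{\min}=R$, and a nonempty open subset of $\mathcal V_m$, from which gradient EM with $s=\alpha K$ loses a cluster.*

**Theorem 3.3.** *For $K\ge K_0(B)$ and $R$ satisfying (3), the same conclusion holds for EM with $m=10^{-5}\sqrt{\log K}$.*

Let $m_{\rm grad}(K,R,\alpha)$ be the infimum of the margins $m$ for which gradient EM converges to $\mu^*$ from all of $\mathcal V_m$, for every equally weighted $K$ component GMM with $R_{\min}=R$, in every dimension. Define $m_{\rm EM}(K,R)$ in the same way.

**Corollary 3.4.** *Let $K\to\infty$ with $R$ satisfying (3). Uniformly in $\alpha\in(0,1)$,*
$$m_{\rm grad}\asymp\sqrt{\log\log K},\qquad m_{\rm EM}\asymp\sqrt{\log K}.$$
*If also $R/\sqrt{\log K}\to\infty$ and $\alpha R\le\log K$, then*
$$m_{\rm grad}=(1+o(1))\sqrt{\log\log K+\log(1+\alpha R)}.$$

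*Proof.* The lower bounds are Theorems 3.2 and 3.3. For gradient EM, apply Theorem 3.1 with $r_i=R$ and $\theta=1$. Then $\Lambda$ is polylogarithmic in $K$, and equals $(1+\alpha R)\log K$ when $\alpha R\le\log K$. For EM, apply Theorem 2.1 with $\lambda=\frac12-m/R$. Since $c_\lambda\ge m^2/(8R^2)$, the value $m=9\sqrt{\log K}$ suffices for large $K$. ∎

Segol and Nadler conjectured that both algorithms converge whenever $\|\mu_i-\mu_i^*\|<R_i/2$ and $R_{\min}\ge C\sqrt{\log(K/\pi_{\min})}$, with $C$ universal. Theorems 3.2 and 3.3 disprove both parts.

A weaker form of the conjecture separates the algorithms. By Theorem 3.1 there is a universal $C$ such that, for each fixed $\lambda<\frac12$, equal weights and large $K$, separation $C\sqrt{\log K}$ guarantees convergence of gradient EM from radius $\lambda R_{\min}$. By Theorem 3.3 there is no such $C$ for EM.

Our lower bounds are asymptotic, and the values of $K_0$ given by the proofs are very large. We claim sharpness only for equal weights, unrestricted dimension and the stated range of $R$.

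## 4 PROOF FOR THE CONVERGENCE OF GRADIENT EM

The lemma and the proposition of this section are proved in Appendix A. Part (a) of the lemma is a variant of the weight bounds in [8] and [10, Proposition 4.1].

**Lemma 4.1.** *For all $i,j,k$ and all $W\ge0$:*

*(a) $p_{ki}\le\theta\exp\big(-(D_{ki}-D_{kj})_+^2/8\big)$.*

*(b) $\|\xi_{ki}\|\le Wp_{ki}+e^{-W^2/2}$. The same holds with $w_i$ replaced by any $[0,1]$-valued function.*

It suffices to prove Theorem 3.1 for $\varepsilon\le1/10$, with $(1-3\varepsilon)^{-1/2}$ in place of $1+\varepsilon$. Set $\eta=\varepsilon/100$ and
$$e_i=D_{ii},\qquad m_i=r_i/2-e_i,\qquad g_{ki}=(D_{ki}-e_k)/2.$$
Suppose all $m_i\ge0$. For $i\ne k$, the triangle inequality and Lemma 4.1 give
$$2g_{ki}\ge R_{ik}-e_i-e_k\ge m_i+m_k,\qquad p_{ki}\le\theta e^{-g_{ki}^2/2}.\tag{4}$$

We say that $i$ *leans on* $k$ if $i\neq k$ and $g_{ki}\le\eta^2R_{ik}$. Since $e_i,e_k\le R_{ik}/2$, leaning implies
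$$e_i,e_k\ge(\tfrac12-2\eta^2)R_{ik},\qquad r_i,r_k\ge(1-4\eta^2)R_{ik},\qquad D_{ki}\le(\tfrac12+2\eta^2)R_{ik}.\tag{5}$$
The parallelogram law then gives
$$\|\mu_i-\tfrac12(\mu_i^*+\mu_k^*)\|\le2\eta R_{ik}.\tag{6}$$

Using only (4), the argument below would give the margin $\sqrt{2\log\log K}$ for small steps. The sharp constant comes from the next result. It says that the exponent in (4) nearly doubles, unless estimate $k$ takes a much larger share of its cluster than $i$ does.

**Proposition 4.2.** *Suppose all $m_j\ge0$ and $i$ leans on $k$. Let $g>0$ satisfy $g\le g_{kj}$ for every $j$ that leans on $k$. Then, for a universal $C$,*
$$p_{ki}\le\frac{C\theta^3}{\varepsilon}\Big[e^{-(1-3\varepsilon)g^2}+e^{-\varepsilon^2g^2/2}\,p_{kk}+Ke^{-\eta^4r_k^2/2}\Big].\tag{7}$$

*Proof of Theorem 3.1.* Let $\alpha_i=s\pi_i$ and $\underline\alpha=s\pi_{\min}=\alpha/\theta$. Set
$$T_1=\Big\lceil\frac{25\log K}{\min(1,\underline\alpha r_{\min})}\Big\rceil,\qquad T=T_1+\lceil3/\underline\alpha\rceil,$$
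so that $\underline\alpha T\le30\log K$. Let $q_i^t$ be the sum of $p_{ki}^t$ over the $k$ on which $i$ leans at time $t$.

Apply Lemma 4.1(b) with $W=\eta r_i$ to each term of (1). Use (5) for the clusters on which $i$ leans, and $p_{ki}\le\theta e^{-\eta^4R_{ik}^2/2}$ for the other $k\ne i$. For $C_\varepsilon$ large, and as long as all margins are nonnegative, we obtain
$$\mu_i^{t+1}-\mu_i^*=(1-\alpha_ip_{ii}^t)(\mu_i^t-\mu_i^*)+\alpha_ip_{ii}^tv_i^t+\Delta_i^t,\tag{8}$$
where $\|v_i^t\|\le\eta r_i$ and $\|\Delta_i^t\|\le\alpha r_iq_i^t+\alpha(\theta K)^{-10}$.

We track the inward progress of estimate $i$ by the nondecreasing sequence
$$x_i^0=\min(m,r_i/4),\qquad x_i^{t+1}=\min\big(x_i^t+\alpha_ir_ip_{ii}^t/5,\ r_i/4\big).$$
Call $i$ *active* at time $t$ if $x_i^t<r_i/4$. In that case $x_i^t\ge m$. We prove by induction on $t\le T$ that
$$\sum_{n<t}\|\Delta_i^n\|\le1\qquad\text{for all } i.\tag{9}$$

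Assume (9) for some $t<T$. Since $r_i/2-x_i^n\ge r_i/4$ and $\frac14-\eta\ge\frac15$, Eq. (8) gives inductively $e_i^n\le r_i/2-x_i^n+\sum_{l<n}\|\Delta_i^l\|$. Hence
$$m_i^n\ge x_i^n-1\ge0\qquad(n\le t).\tag{10}$$
By (5) and (10), if $i$ leans on $k$ at a time $n\le t$, then both are active.

*Step 1: each estimate leans on at most one cluster during $[0,t]$.* Iterating (8) gives $\mu_i^n-\mu_i^*=\kappa(\mu_i^0-\mu_i^*)+\omega$ with $\kappa\in[0,1]$ and $\|\omega\|\le\eta r_i+1\le2\eta r_i$. Suppose $i$ leans on $k$ at time $n$. Then (5) gives $\kappa e_i^0\ge(\frac12-3\eta)r_i$, so $\|\mu_i^n-\mu_i^0\|\le5\eta r_i$.

By (6), the midpoint of $\mu_i^*$ and $\mu_k^*$ is within $7\eta R_{ik}\le14\eta r_k$ of $\mu_i^0$. Two distinct such indices $k,l$ would give $R_{kl}/2\le28\eta R_{kl}$, which is false.

*Step 2: blocking ends by time $T_1$.* Call $i$ *blocked* if $p_{ii}<\frac12$, and define
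$$\Psi^n=\sum_{j\text{ active}}e^{-x_j^n}.$$
The estimates $j\ne i$ that do not lean on $i$ take a total share of at most $\frac14$ of cluster $i$. If $j$ leans on $i$, then $g_{ij}\ge x_j/2$ by (4) and (10). Since $x_j\ge m$, condition (2) gives $p_{ij}\le\theta e^{-x_j^2/8}\le e^{-x_j}/8$. A blocked $i$ therefore satisfies
$$\sum_{j\text{ leaning on }i}e^{-x_j}\ge2.$$

By Step 1 these sums run over disjoint sets, so at most $\Psi^n/2$ estimates are blocked. They contribute at most half of $\Psi^n$. In the next step, every other term of $\Psi^n$ either disappears or is multiplied by at most $e^{-\underline\alpha r_{\min}/10}$. Thus
$$\Psi^{n+1}\le\Psi^n\exp\big(-\min(1,\underline\alpha r_{\min})/25\big).$$
As $\Psi^0\le K$, we have $\Psi^n\le1$ for $T_1\le n\le t$, and no estimate is blocked at these times.

*Step 3: the total drift is small.* Fix $i$, and let $k$ be the cluster from Step 1, if there is one. At the times $n\le t$ when $i$ leans on $k$, put
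$$g_n=\tfrac12(x_k^n+m)-1,\qquad \beta_n=\alpha_kr_kp_{kk}^n/5.$$
By (4) and (10), $g_n\le g_{kj}^n$ for all $j$ leaning on $k$. Also $g_n\ge m-1$. If $n<n'$ are two such times, then $k$ is still active at $n'$, so $g_{n'}\ge g_n+\beta_n/2$.

We now bound $\sum_n\alpha r_iq_i^n$. By (4), the times with $\beta_n>1$ contribute at most
$$\alpha r_{\max}\theta\sum_{l\ge0}e^{-(m-1+l/2)^2/2}\le2\theta\sqrt\Lambda\,e^{-(m-1)^2/2}.$$
At the remaining times we use (7). We bound the contributions of its three terms, leaving out the common factor $C\theta^3/\varepsilon$.

- For $n<T_1$, the first term contributes at most $\alpha r_{\max}T_1e^{-(1-3\varepsilon)(m-1)^2}\le26\,\theta\Lambda e^{-(1-3\varepsilon)(m-1)^2}$ in total. For $n\ge T_1$ it is at most twice the second term, because $p_{kk}^n\ge\frac12$.
- For the second term, (5) gives $\alpha r_ip_{kk}^n\le10\theta\beta_n$. The intervals $[g_n-\frac12,\,g_n-\frac12+\beta_n/2)$ are disjoint, and each lies to the left of its $g_n$. The contribution is thus at most $20\theta\int_{m-3/2}^\infty e^{-\varepsilon^2y^2/2}dy$.
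- The third term contributes at most $60\,\theta r_kK\log K\,e^{-\eta^4r_k^2/2}$.

By (2), for $C_\varepsilon$ large, $\sum_{n\le t}\alpha r_iq_i^n\le\frac12$. Since also $\alpha T(\theta K)^{-10}\le\frac14$, we get $\sum_{n\le t}\|\Delta_i^n\|\le\frac34$. This completes the induction.

From time $T_1$ on, each $x_i$ grows by at least $\underline\alpha r_i/10$ per step until it equals $r_i/4$. Hence $x_i^T=r_i/4$, and $e_i^T\le r_i/4+1\le R_i/3$. Theorem 2.1 with $\lambda=\frac13$ finishes the proof. ∎

**Remark 4.1.** The induction has a slack of $\frac14$. Thus $\mu^T\in\mathcal U_{1/3}$ still holds if each update of each estimate is perturbed by a vector of norm at most $s\pi_{\min}/(120\log K)$. This covers sample gradient EM whenever the empirical gradients are within $\pi_{\min}/(120\log K)$ of the population ones, uniformly on $\mathcal V_0(r)$.

## 5 PROOF FOR THE LOWER BOUNDS

In this section the weights are equal, (3) holds, and $K$ is large. A quantity is *negligible* if it is $O((\log K)^{-j})$ for every $j$, uniformly in all parameters other than $\varepsilon$ and $B$. The lemmas are proved in Appendix B.

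### 5.1 A family of mixtures and a trap

The components are the nodes of two rooted trees of depth at most $\log K$, with roots $b$ and $c$, together with isolated nodes that bring the total to $K$. The root $b$ has $N\ge e^{(\log\log K)^2}$ children. Put $L=\sqrt{2\log N}$. For $C_0$ large, $L\le R/1000$.

Let $u_0$ and $u_v$, for $v\ne b,c$, be orthonormal. Set $\mu_c^*=0$ and $\mu_b^*=-Ru_0$. For a node $v$ with parent $\bar v$, set
$$\mu_v^*=\mu_{\bar v}^*+Rd_v,\qquad d_v=\begin{cases}(u_0+u_v)/\sqrt2,&\bar v=c,\\ u_v,&\bar v\ne c.\end{cases}$$
An isolated node has $\mu_v^*=10Ru_v$. Then $R_{\min}=R$, and all distances between centers are polylogarithmic in $K$.

The initialization is
$$\mu_b^0=-(R/2+m)u_0,\qquad \mu_c^0=(R/2-m)u_0,\qquad \mu_v^0=\mu_v^*-(R/2-m_v)d_v,\tag{11}$$
with margins $m_v\ge m$ chosen below. Isolated nodes start at their centers. Thus $\mu^0\in\mathcal V_m$.

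Define the segments $I_b=[-\frac R2u_0,0]$, $I_c=[0,\frac R2u_0]$ and $I_v=[\mu_v^*-\frac R2d_v,\mu_v^*]$, with $I_v=\{\mu_v^*\}$ for isolated $v$. Call $\mu$ *regular* if $\operatorname{dist}(\mu_i,I_i)\le R/100$ for all $i$. Call a pair $(k,i)$ *adjacent* if $k=i$, or $k$ is the parent of $i$, or $\{k,i\}=\{b,c\}$.

For a set $F$ of clusters and any $y$ of polylogarithmic norm, Lemma 4.1(b) with $W=R$ gives
$$\sum_{k\in F}\|p_{ki}(\mu_k^*-y)+\xi_{ki}\|\le(\log K)^{O(1)}\sum_{k\in F}p_{ki}+Ke^{-R^2/2}.\tag{12}$$

**Lemma 5.1.** *If $\mu$ is regular and $(k,i)$ is not adjacent, then $p_{ki}\le e^{-R^2/1000}\le K^{-10}$.*

The next lemma shows that $N$ competitors in orthogonal directions leave almost nothing to any single estimate that is not much closer than they are.

**Lemma 5.2.** *Let $R/2\le\rho\le R$. Suppose that $N$ estimates satisfy $\|\mu_j-\mu_k^*-\rho u_j\|\le L/16$. Then $p_{ki}\le2e^{-L^2/128}$ for every $i$ with $D_{ki}\ge\rho-L/16$.*

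For $\{i,j\}=\{b,c\}$, let $\Delta=\|\mu_b-\mu_c\|$ and $h_i=(\|\mu_i\|^2-\|\mu_j\|^2)_+/(2\Delta)$, with $h_i=0$ if $\Delta=0$. By the triangle inequality,
$$h_i\le\tfrac12(\|\mu_b\|+\|\mu_c\|),\qquad h_i\le(\|\mu_i\|-\Delta/2)_+.\tag{13}$$

**Lemma 5.3.** *Let $\mu$ be regular and $\{i,j\}=\{b,c\}$. Suppose that*
$$e^{(h_i+3)^2/2}\Big(p_{bi}+\sum_{v\ne b,c}(p_{cv}+p_{vi})\Big)$$
*is negligible. Then, up to a negligible error, $M_i(\mu)=\chi(\mu_i-\mu_j)$ for some $\chi\in[0,1]$ with $\chi\Delta\le h_i+4$.*

**Lemma 5.4.** *Let $A=L/10^4$. Both EM and gradient EM map the set*
$$\mathcal T=\{\mu:\ \|\mu_b\|\le A,\ \ \operatorname{dist}(\mu_c,I_c)\le10A,\ \ \|\mu_v-\mu_v^*\|\le A\ \ \forall v\ne b,c\}$$
*into itself.*

In $\mathcal T$ every estimate is at least $R-10A$ away from $\mu_b^*$, so a run that enters $\mathcal T$ loses a cluster. The updates are continuous and $\mathcal V_m$ is a convex body. For each theorem it therefore suffices to show that the run started at (11) enters the interior of $\mathcal T$.

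### 5.2 EM

*Proof of Theorem 3.3.* Let the $N=K-2$ non-root nodes all be children of $b$. Take all margins in (11) equal to $A/2$, which exceeds $10^{-5}\sqrt{\log K}$.

By symmetry, $p_{bv}\le1/N$ for each child $v$. Lemma 5.1, Eq. (12) and $\|\xi_{vv}\|\le1$ then give $\|M_v-\mu_v^*\|\le2$.

Lemma 5.2 with $\rho=(R+A)/2$ gives $p_{bb},p_{bc}\le2e^{-L^2/128}$. Moreover $h_b=A/2$ and $h_c=0$. So Lemma 5.3 applies to both roots, and $\|M_b\|,\|M_c\|\le A/2+5<A$. One step thus reaches the interior of $\mathcal T$. ∎

### 5.3 Gradient EM

Here the trees act as timers. They hold the children of $b$ and $c$ in place while the lower levels are released one at a time. The children of $c$ are tilted towards $\mu_c$, so they compete with it more than with $\mu_b$. This lets $\mu_b$ slowly take over cluster $c$ before the timers expire.

*Proof of Theorem 3.2.* Let $Q=(1+\alpha R)\log K$ and $a=\sqrt{\log Q}$, so that $m=(1-\varepsilon)a$. Put
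$$N=\lceil e^{(\log\log K)^2}\rceil,\qquad W=L^{3/4},\qquad N'=\lceil e^{W^2/2}\rceil,\qquad H=\Big\lfloor\frac{\log K}{2\log N}\Big\rfloor.$$
Then $a\to\infty$, $a=o(W)$, $W=o(L)$ and $L^2=o(R)$. The number $\nu=e^{-W^2/3}$ is negligible.

All leaves of both trees have depth $H$. The root $c$ has $N'$ children, and every other internal node has $N$. This uses at most $4\sqrt K$ nodes. Set $m_v=W/\sqrt2-\sqrt2\,a$ for the children of $c$, and $m_v=m$ otherwise.

Automorphisms of the rooted trees act by permuting the $u_v$. They preserve the mixture and the initialization, and commute with the update. Hence siblings evolve symmetrically, and $p_{\bar vv}\le1/N'$ at all times.

Define the *target* of estimate $i$ by $k(b)=c$, and $k(i)=i$ for $i\ne b$. Let
$$\kappa_i^t=\prod_{n<t}\big(1-\alpha p_{k(i)i}^n\big),\qquad y_i^t=(1-\kappa_i^t)R/2,\qquad T^*=\lceil\log^2K/\alpha\rceil.$$
Let $t^*$ be the largest $t\le T^*$ such that $\sum_{k\ne k(i)}p_{ki}^n\le\nu$ for all $i$ and all $n<t$.

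Apply Lemma 4.1(b) with our $W$ to the target term of (1), and (12) to the other terms. By induction, for $t\le t^*$,
$$\mu_i^t-\mu_{k(i)}^*=\kappa_i^t\big(\mu_i^0-\mu_{k(i)}^*\big)+\omega_i^t,\qquad\|\omega_i^t\|\le(1-\kappa_i^t)W+\sqrt\nu.\tag{14}$$
In particular, $\mu^t$ is regular and $\|\mu_i^t-\mu_i^0\|\le2y_i^t+\sqrt\nu$. Steps 1 to 3 concern times $t\le t^*$.

*Step 1: the timers.* Let $S=\max(1,\lfloor1/(\alpha R)\rfloor)$. We claim that a non-root node $v$ at height $h$ above the leaves has $y_v^t\le1$ for $t\le hS$. This is trivial for $h=0$.

Let $h\ge1$ and assume the claim for $h-1$. Up to time $(h-1)S$, the children of $v$ are within distance $3$ of their initial positions. While $y_v\le1$, Lemma 5.2 with $\rho=R/2+m$ gives $p_{vv}\le2e^{-L^2/128}$. Hence $y_v^t\le\nu$ for $t\le(h-1)S+1$. The next $S-1$ steps add at most $(S-1)\alpha R/2\le\frac12$, which proves the claim.

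In particular, the children of $b$ and $c$ have $y\le\nu$ up to time $T_0=(H-2)S$. Since $\frac13(1+\alpha R)\le\alpha RS\le1+\alpha R$ and $H=(\log K)^{1-o(1)}$,
$$Q^{1-o(1)}\le\alpha RT_0\le Q,\qquad\alpha T_0\le H.\tag{15}$$

*Step 2: estimate $b$ overtakes estimate $c$.* Let $t\le T_0$ and suppose $y_c^t\le1$. We show that
$$p_{cc}^t\le Q^{-1-\varepsilon},\qquad p_{cb}^t\ge Q^{-1+\varepsilon/2}.\tag{16}$$
Let $z\sim\mathcal N(0,I)$, and let $j$ range over the children of $c$. Put $z_0=\langle z,u_0\rangle$ and $Z=\max_j\langle z,u_j\rangle-W$. These variables are independent, and
$$\Pr(Z>1)\le N'e^{-(W+1)^2/2}\le\tfrac12,\qquad\Pr(Z<-1)\le e^{-N'\bar\Phi(W-1)}\le\exp(-e^{W/2}/6).$$
Define the scores $f_i=\frac2R\big(\langle z,\mu_i^t\rangle-\frac12\|\mu_i^t\|^2\big)+\frac R4$, so that $w_i(z)$ is proportional to $e^{Rf_i/2}$.

Outside an event of negligible probability, $Z\ge-1$ and $|\langle z,x\rangle|\le L\|x\|$ for each $x$ among $u_0$, $u_j$, $\omega_b^t$, $\mu_c^t-\mu_c^0$ and $\mu_j^t-\mu_j^0$. In that case
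$$\max_jf_j=\frac{z_0+Z}{\sqrt2}+\sqrt2\,a+o(1),\qquad f_c=z_0+m+O(1),\qquad f_b\ge-z_0-m-o(1).\tag{17}$$
The first two relations follow from (11) and $L^2=o(R)$, since $\mu_j$ has moved negligibly and $\mu_c$ by at most $3$.

For the third, write $D=R/2+m$ and $\kappa=\kappa_b^t$. By (14) and convexity of the square, up to a negligible error,
$$\langle z,\mu_b^t\rangle-\tfrac12\|\mu_b^t\|^2\ \ge\ \kappa\big(-Dz_0-\tfrac12D^2\big)-(1-\kappa)\big(LW+\tfrac12W^2\big)\ \ge\ -Dz_0-\tfrac12D^2.$$
The last inequality uses $|z_0|\le L=o(R)$.

If $z_0\le(\sqrt2+3\varepsilon)a$, then (17) gives $\max_jf_j-f_c\ge\varepsilon a/10-O(1)\ge1$, so $w_c\le e^{-R/2}$. Thus $p_{cc}\le\bar\Phi((\sqrt2+3\varepsilon)a)$ up to a negligible error.

If $Z\le1$ and $z_0\le-(\sqrt2-\varepsilon/2)a$, then $f_b$ exceeds $f_c$ and every $f_j$ by at least $\varepsilon a/10-O(1)\ge1$. The quantity $(N'+1)e^{-R/2}$ is negligible, and Lemma 5.1 covers all other estimates. Thus $p_{cb}\ge\frac12\bar\Phi((\sqrt2-\varepsilon/2)a)$ up to a negligible error. Since $e^{a^2}=Q$ is polylogarithmic in $K$, both bounds in (16) follow.

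By induction, (15) and (16) give $y_c^t\le Q^{-\varepsilon}$ for all $t\le T_0$. If $T_0\le t^*$, they also give
$$y_b^{T_0}\ge\tfrac R2\big(1-e^{-Q^{\varepsilon/3}/R}\big)\ge\tfrac14\min(R,Q^{\varepsilon/3})\ge L^2.$$

*Step 3: estimate $b$ keeps cluster $c$.* Let $t\ge T_0$. As $y_b$ is nondecreasing, (14) gives $\|\mu_b^t\|\le R/2-L^2/2$. The estimates of the children of $c$ have norm at least $R/2-W-1$, and so does $\mu_c^t$ while $y_c^t\le1$.

By Lemma 4.1(a), each of these estimates takes a share of at most $e^{-L^4/50}$ of cluster $c$. With Lemma 5.1, it follows that $p_{cc}^t$ and $1-p_{cb}^t$ are negligible. In particular, $y_c^t\le1$ persists up to time $t^*$.

*Step 4: $t^*=T^*$.* Let $j$ be a child of $b$. We claim that $(\kappa_b^t-\kappa_j^t)_+$ is negligible for $t\le t^*$. For $t\le T_0$ this holds because $y_j^t\le\nu$. Afterwards it follows from Step 3 and
$$\kappa_b^{t+1}-\kappa_j^{t+1}\le(1-\alpha)(\kappa_b^t-\kappa_j^t)+\alpha(1-p_{cb}^t).$$

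Put $\rho=R-\kappa_j^t(R/2-m)$, which does not depend on the child $j$. By (14),
$$\|\mu_j^t-\mu_b^*-\rho u_j\|\le W+1,\qquad D_{bb},D_{bc}\ge\rho-2m-W-2.$$
Lemma 5.2 gives $p_{bb}^t,p_{bc}^t\le2e^{-L^2/128}$. Every other non-target share is either a share of a parent's cluster, which is at most $1/N'$, or is covered by Lemma 5.1. So at time $t^*$ the non-target shares of each estimate sum to less than $\nu$. By maximality, $t^*=T^*$.

*Step 5: entering the trap.* Let $v$ be a non-root tree node whose children, if any, all have $\kappa\le\frac12$. By (14), their estimates are at least $3R/4-W-1$ away from $\mu_v^*$, while $D_{vv}\le R/2+W+1$. Lemmas 4.1 and 5.1 give $p_{vv}\ge\frac12$. After $\lceil2/\alpha\rceil$ more steps, $\kappa_v\le\frac12$ as well.

By induction on the height, $p_{vv}\ge\frac12$ for all non-root tree nodes from time $3H/\alpha$ on. By Step 3 and (15), the same holds for $p_{cb}$. Hence $\kappa_b^{T^*}$ and all these $\kappa_v^{T^*}$ are negligible.

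By (14), at time $T^*$ every estimate $i\ne c$ is within $W+1$ of $\mu_{k(i)}^*$, and $\mu_c$ is within $W+1$ of $I_c$. Since $W+1<A$, the point $\mu^{T^*}$ lies in the interior of $\mathcal T$. ∎

## APPENDIX A: PROOFS FOR SECTION 4

When considering cluster $k$, we translate so that $\mu_k^*=0$. We write $z\sim\mathcal N(0,I_d)$ and $\ell_j(z)=\langle z,\mu_j\rangle-\frac12\|\mu_j\|^2$.

### A.1 Proof of Lemma 4.1

For (a), we may assume $D_{ki}>D_{kj}$. For $\tau\in[0,1]$ we have $w_i\le\theta\min(1,e^{\ell_i-\ell_j})\le\theta e^{\tau(\ell_i-\ell_j)}$. Since $\|\mu_i-\mu_j\|\le D_{ki}+D_{kj}$,
$$p_{ki}\le\theta\exp\Big(\tfrac{\tau^2}2(D_{ki}+D_{kj})^2-\tfrac\tau2(D_{ki}^2-D_{kj}^2)\Big).$$
Take $\tau=(D_{ki}-D_{kj})/(2(D_{ki}+D_{kj}))$.

For (b), any unit vector $u$ and any $[0,1]$-valued $w$ satisfy
$$\mathbb E[w\langle z,u\rangle]\le W\,\mathbb Ew+\mathbb E(\langle z,u\rangle-W)_+\le W\,\mathbb Ew+e^{-W^2/2}.\qquad∎$$

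### A.2 Proof of Proposition 4.2

We map points claimed by $i$ to more likely points claimed by $k$, using a reflection followed by a shift.

Let $J$ be the set of estimates that lean on $k$, and let $h=r_k/2$. By (5) and (6), for distinct $j,l\in J$,
$$(1-\eta)h\le e_k\le h,\qquad\|\mu_j\|\le(1+\eta)h,\qquad g_{kj}\le\eta h,\qquad\|\mu_j-\mu_l\|\ge(1-9\eta)h.$$
The last bound uses $R_{jl}\ge r_j\ge2(1-4\eta^2)h$. Consequently
$$\langle\mu_j,\mu_l\rangle\le(\tfrac12+11\eta)h^2.\tag{18}$$

Put $\tilde w_j=e^{\ell_j}/\sum_{l\in J\cup\{k\}}e^{\ell_l}$. Then $w_i\le\theta\tilde w_i$ and $\tilde w_k\le\theta\big(w_k+\sum_{j\notin J\cup\{k\}}w_j\big)$. By (4), the last sum has expectation at most $\theta Ke^{-\eta^4r_k^2/2}$. It therefore suffices to prove
$$\mathbb E\tilde w_i\le\frac C\varepsilon\Big[e^{-(1-3\varepsilon)g^2}+e^{-\varepsilon^2g^2/2}\,\mathbb E\tilde w_k\Big].\tag{19}$$

Let $u=\mu_i/\|\mu_i\|$, $u'=\mu_k/\|\mu_k\|$ and $\Omega=\{\langle z,u\rangle\le2g\}$. Then $\Pr(\Omega^c)\le e^{-2g^2}$. Since $\|\mu_i\|=e_k+2g_{ki}$, on $\Omega$ we have
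$$e_k\langle z,u\rangle-\tfrac12e_k^2-\ell_i(z)=2g_{ki}\big(e_k+g_{ki}-\langle z,u\rangle\big)\ge2(1-2\eta)gh.\tag{20}$$
If $u=u'$, then $\tilde w_i\le e^{\ell_i-\ell_k}\le e^{-g^2}$ on $\Omega$, and (19) holds.

Otherwise let $v=(u-u')/\|u-u'\|$, and let $\sigma$ be the reflection in $v^\perp$, which exchanges $u$ and $u'$. Put
$$\zeta=\langle z,v\rangle,\qquad\delta=\varepsilon g,\qquad\gamma=\sqrt{(1+\varepsilon)/2},\qquad z'=\sigma z+\delta v=z-(2\zeta-\delta)v.$$

Let $J_0=\{j\in J:\langle\mu_j,v\rangle\le-\gamma h\}$. We bound its size by the classical argument for spherical codes of Rankin [9]. By (18),
$$|J_0|^2\gamma^2h^2\le\Big\|\sum_{j\in J_0}\mu_j\Big\|^2\le2|J_0|h^2+|J_0|^2(\tfrac12+11\eta)h^2,$$
so $|J_0|\le6/\varepsilon$.

We now discard three kinds of events, and bound the contribution of each to $\mathbb E\tilde w_i$.

1. On $\Omega\cap\{\zeta<\delta\}$, Eq. (20) gives $\ell_i-\ell_k\le2\delta h-2(1-2\eta)gh\le-g^2$. The contribution is at most $e^{-g^2}$.

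2. The event $\{\zeta>(1-\varepsilon)g/\gamma\}$ has probability at most $\exp\big(-\frac{(1-\varepsilon)^2}{1+\varepsilon}g^2\big)\le e^{-(1-3\varepsilon)g^2}$.

3. For $j\in J_0$, consider $\{\ell_j(z')>\ell_k(z')\}$. Since $g/h\le1$, its contribution is at most $\mathbb Ee^{gY/h}$, where $Y=\ell_i(z)-\ell_k(z)+\ell_j(z')-\ell_k(z')$. The variable $Y$ is Gaussian. Its standard deviation is $\|(\mu_i-\sigma\mu_k)+\sigma\mu_j-\mu_k\|\le2.01h$, and its mean is at most $-4ge_k+2.01\delta h\le-3.7gh$. The contribution is at most $e^{-g^2}$.

Let $G$ be the part of $\Omega$ that remains. On $G$, Eq. (20) gives
$$\ell_k(z')=e_k\langle z,u\rangle-\tfrac12e_k^2+\delta\langle v,\mu_k\rangle\ge\ell_i(z)+2(1-\varepsilon)gh.$$
For $j\in J\setminus J_0$ we have $\ell_j(z')-\ell_j(z)\le2\zeta\gamma h\le2(1-\varepsilon)gh$, and hence $\ell_j(z')-\ell_k(z')\le\ell_j(z)-\ell_i(z)$. It follows that on $G$,
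$$\frac1{\tilde w_k(z')}\le1+|J_0|+\frac1{\tilde w_i(z)}\le\frac{2+|J_0|}{\tilde w_i(z)}.$$

Since $\zeta\ge\delta$ on $G$, the Gaussian density satisfies $\phi(z)=\phi(z')e^{\delta^2/2-\delta\zeta}\le e^{-\delta^2/2}\phi(z')$. The map $z\mapsto z'$ preserves Lebesgue measure, so
$$\mathbb E[\tilde w_i1_G]\le(2+|J_0|)\,e^{-\varepsilon^2g^2/2}\,\mathbb E\tilde w_k.$$
Adding the discarded contributions gives (19). ∎

## APPENDIX B: PROOFS FOR SECTION 5

### B.1 Proof of Lemma 5.1

Let $(k,i)$ be non-adjacent. We bound $\operatorname{dist}(\mu_k^*,I_i)$ from below. For isolated $i$ it is at least $10R$. The other cases are as follows.

- Suppose $i$ has a parent other than $c$. If $k$ is a descendant of $i$, the $u_k$ coordinate gives the bound $R$. Otherwise $\mu_k^*-\mu_{\bar\imath}^*\perp u_i$, which gives $\sqrt5R/2$.
- Suppose $i$ is a child of $c$. The bound is $\sqrt3R/2$ if $k$ is a sibling, $1.39R$ if $k=b$, and $R$ otherwise.
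- Suppose $i\in\{b,c\}$. The bound is $(5/4-1/\sqrt2)^{1/2}R>0.73R$ if $k$ is a child of $c$, and $R$ otherwise.

For $k\ne b$, regularity thus gives $D_{ki}-D_{kk}\ge0.72R-0.51R$. For $k=b$ it gives $D_{bi}-D_{bb}\ge1.108R-1.01R$. Apply Lemma 4.1(a). ∎

### B.2 Proof of Lemma 5.2

We use the notation of Appendix A. Outside an event of probability at most $e^{-N\bar\Phi(L/2)}+Ne^{-R^2/2}+e^{-L^2/128}$, we have
$$\max_j\langle z,u_j\rangle\ge L/2,\qquad\min_j\langle z,\mu_j-\rho u_j\rangle\ge-RL/16,\qquad\langle z,\mu_i\rangle\le D_{ki}L/8.$$
The function $D\mapsto DL/8-D^2/2$ decreases for $D\ge L/8$, and $R\le2\rho$. Hence
$$\max_j\ell_j\ge\tfrac38\rho L-\tfrac12(\rho+L/16)^2,\qquad\ell_i\le\tfrac18\rho L-\tfrac12(\rho-L/16)^2.$$
Thus $w_i\le e^{-\rho L/8}$. This bound and the first two probabilities above are all $o(e^{-L^2/128})$. ∎

### B.3 Proof of Lemma 5.3

Let $\tilde w_i=w_i/(w_b+w_c)$, $\tilde p=\mathbb E_c\tilde w_i$ and $\tilde M=\mathbb E_c[\tilde w_iX]/\tilde p$. We have $\tilde w_i\ge\frac12$ on a half-space at distance $h_i$ from the origin, so
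$$\tilde p\ge\tfrac12\bar\Phi(h_i)\ge e^{-(h_i+3)^2/2}.$$
Lemma 4.1(b) with $W=h_i+3$ gives $\|\tilde M\|\le h_i+4$. Gaussian integration by parts, used in the same way in [12], gives $\mathbb E_c[\tilde w_iX]=\mathbb E_c[\tilde w_i\tilde w_j](\mu_i-\mu_j)$. So $\tilde M=\chi(\mu_i-\mu_j)$ with $\chi\in[0,1]$.

It remains to compare $M_i$ with $\tilde M$. Note that $0\le\tilde w_i-w_i\le\sum_{v\ne b,c}w_v$. Also, $Ke^{-R^2/2}/\tilde p$ is negligible because $h_i\le0.51R$. By the hypothesis, Lemma 4.1(b) and (12), both
$$\sum_kp_{ki}-\tilde p\qquad\text{and}\qquad\sum_k(p_{ki}\mu_k^*+\xi_{ki})-\tilde p\tilde M$$
are negligible after division by $\tilde p$. Hence $M_i-\tilde M$ is negligible. ∎

### B.4 Proof of Lemma 5.4

Let $\mu\in\mathcal T$. Then $\mu$ is regular, and Lemma 5.2 with $\rho=R$ gives $p_{bi}\le2e^{-L^2/128}$ for all $i$.

Every center other than $\mu_b^*$ has an estimate within distance $A$. Let $v\ne b,c$. Lemma 4.1(a) and the distances in B.1 give
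$$p_{kv}\le e^{-R^2/9}\quad(k\ne b,v),\qquad p_{vb},\,p_{vc}\le e^{-(0.73R-11A)^2/8}\le e^{-R^2/16}.\tag{21}$$
Thus $1-p_{vv}$ and $\sum_{k\ne v}p_{kv}$ are negligible. By (12) and $\|\xi_{vv}\|\le1$, we get $\|M_v-\mu_v^*\|\le2$.

Next we verify the hypothesis of Lemma 5.3 for $i\in\{b,c\}$. By (13), $h_i\le R/4+6A$, so $e^{(h_i+3)^2/2}\le e^{R^2/30}$. By (21), only the term $p_{bi}$ needs attention. If $\|\mu_i\|\le100A$, then $e^{(h_i+3)^2/2}\le e^{L^2/1000}$, which suffices.

Otherwise $i=c$ and $x=\|\mu_c\|$ lies in $(100A,0.51R]$. Then $\langle\mu_c,u_0\rangle\ge x-20A$, and
$$p_{bc}\le\mathbb E_b[w_c/w_b]=\exp\big(-\langle Ru_0+\mu_b,\ \mu_c-\mu_b\rangle\big)\le e^{-0.78Rx}.$$
Since $e^{(h_c+3)^2/2}\le e^{x^2}\le e^{0.51Rx}$, the hypothesis holds in this case too.

We now apply Lemma 5.3 and (13), omitting negligible errors. For $b$,
$$\|M_b\|\le\min\{\Delta,\ (A-\Delta/2)_++4\}\le\tfrac23A+4.$$
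For $c$, if $\Delta\le8A$ then $\|M_c\|\le8A$. If $\Delta>8A$, then $h_c\le\Delta/2+A$ gives $\chi\le\frac34$. As $\chi I_c\subset I_c$, it follows that $\operatorname{dist}(M_c,I_c)\le\frac34\cdot11A$. So $M(\mu)$ satisfies every constraint of $\mathcal T$ with slack at least $1$. This proves the claim for EM.

For gradient EM, $\mu_i^+=(1-\alpha P_i)\mu_i+\alpha P_iM_i$, where $P_i=\sum_kp_{ki}$ exceeds $1$ by at most a negligible amount. If $\alpha P_i\le1$, then $\mu_i^+$ satisfies its constraint by convexity. Otherwise $\mu_i^+-M_i$ is negligible, and the slack absorbs it. ∎

## REFERENCES

[1] S. Balakrishnan, M. J. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Ann. Statist.* 45, 2017.

[2] X. Bing, D. Kong and B. Li. Convergence and optimality of the EM algorithm under multi-component Gaussian mixture models. arXiv:2509.08237, 2025.

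[3] Y. Chen, D. Song, X. Xi and Y. Zhang. Local minima structures in Gaussian mixture models. *IEEE Trans. Inform. Theory* 70, 2024.

[4] S. Dasgupta and L. Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. *J. Mach. Learn. Res.* 8, 203–226, 2007.

[5] C. Daskalakis, C. Tzamos and M. Zampetakis. Ten steps of EM suffice for mixtures of two Gaussians. *COLT*, 2017.

[6] A. P. Dempster, N. M. Laird and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. Roy. Statist. Soc. B* 39, 1977.

[7] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright and M. I. Jordan. Local maxima in the likelihood of Gaussian mixture models: structural results and algorithmic consequences. *NeurIPS*, 2016.

[8] J. Kwon and C. Caramanis. The EM algorithm gives sample-optimality for learning mixtures of well-separated Gaussians. *COLT*, 2020.

[9] R. A. Rankin. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.* 2, 1955.

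[10] N. Segol and B. Nadler. Improved convergence guarantees for learning Gaussian mixture models by EM and gradient EM. *Electron. J. Statist.* 15(2), 4510–4544, 2021. arXiv:2101.00575.

[11] J. Xu, D. Hsu and A. Maleki. Global analysis of expectation maximization for mixtures of two Gaussians. *NeurIPS*, 2016.

[12] W. Xu, M. Fazel and S. S. Du. Toward global convergence of gradient EM for over-parameterized Gaussian mixture models. *NeurIPS*, 2024.

[13] B. Yan, M. Yin and P. Sarkar. Convergence analysis of gradient EM for multi-component Gaussian mixture. arXiv:1705.08530, 2017.

[14] G. Zhang, P. Poupart and G. Trimponias. Comparing EM with GD in mixture models of two components. arXiv:1907.03783, 2019.

[15] Y. Zhang, M. Zhou, W. Xu, M. Fazel and S. S. Du. Is $\sqrt d$ separation necessary for gradient EM to learn Gaussian mixtures in high dimensions? arXiv:2610.07551, 2026.

[16] R. Zhao, Y. Li and Y. Sun. Statistical convergence of the EM algorithm on Gaussian mixture models. *Electron. J. Statist.* 14, 2020.

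[17] M. Zhou, W. Xu, M. Fazel and S. S. Du. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.
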